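# CONVERGENCE IN VARIANCE AND IN DISTRIBUTION OF CONJUGATE GRADIENT ACCELERATED SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev accelerated Gibbs sampler of Fox and Parker reduces the error in covariance by the square of the Chebyshev solver's reduction factor. It needs the extreme eigenvalues of the split operator, and gains nothing from the position of the others. We obtain the same squaring for conjugate gradients. The solver is started from a complex Gaussian vector, and the real and imaginary parts of one linear combination of its iterates give two samples. For every symmetric positive definite splitting, and without eigenvalue estimates, the errors in covariance and in Wasserstein distance are bounded by the squared error of the best polynomial for the actual spectrum. The reduction factor is strictly smaller than the Chebyshev factor on every proper compact subset of the spectral interval, and a computable stopping rule certifies the error. For spectra that fill a compact set we find, with its leading constant, the number of matrix-vector products per sample that any adaptive algorithm requires. The new sampler attains this number, whereas on an interval the Lanczos sampler needs twice as many.

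**Key words.** conjugate gradients, polynomial acceleration, Gaussian sampler, matrix splitting, SSOR, spectral factorization, query complexity

## 1. Introduction

Polynomial methods for solving a system with symmetric positive definite (SPD) matrix $A=M-N$ have errors of the form

$$e^m=P_m(K)e^0,\qquad K=M^{-1}A,\qquad P_m(0)=1. \tag{1.1}$$

Fox and Parker [9] showed how to add noise to a second-order solver of this kind so that its iterates satisfy

$$\operatorname{Cov}(y^m)-A^{-1}=P_m(K)\left(\operatorname{Cov}(y^0)-A^{-1}\right)P_m(K)^T. \tag{1.2}$$

Their main result [9, Theorem 4.10] takes $P_m$ to be the scaled Chebyshev polynomial $Q_m$ for the interval between the extreme eigenvalues $\lambda_1,\lambda_n$ of $K$. The mean and covariance then converge with reduction factors $\sigma$ and $\sigma^2$, where

$$\sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\lambda_n/\lambda_1 .$$

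For solving equations, conjugate gradients (CG) is usually preferred to Chebyshev iteration, because it finds a good polynomial for the whole spectrum by itself. Two obstacles arise when it is used for sampling. The CG polynomial depends on the iterates, which is excluded even in the extension of (1.2) to general polynomials in [10]. Also, a good polynomial may be very large in the gaps of the spectrum, and this conflicts with positivity of the noise variance (Remark 1).

Existing Krylov samplers make other compromises. The CG sampler of [16] samples within a Krylov space and gives a low-rank approximation to the covariance. Perturbation methods [15] need a draw from $N(0,A)$. The Lanczos sampler [2, 19] approximates $A^{-1/2}z$, and does so almost optimally [18], but its error bound involves the first power of the CG residual.

The worst case over an interval is well understood. Chewi et al. [1] showed that, in high dimension, the number of products with $A$ needed for one sample has order $\sqrt\kappa\log n$. Zhou and Suzuki [20] extended this to larger $\kappa$ and to high accuracy. The work closest to ours is that of Dogariu [5], who found the sharp threshold $\log n/(4\log(1/\sigma))$ for the number of parallel rounds. His sampler uses two products per round, and writes a fixed approximation to $1/\lambda$ on a known interval as a sum of two squares.

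In this paper we construct a sampler that adapts to the spectrum as CG does and still squares the error. Our main result, Theorem 3.5, shows that with $m+1$ applications of $K$ per sample the relative error in covariance, in trace norm, is at most

$$\varepsilon_m=\min_{\deg P\le m,\ P(0)=1}\ \sum_{j=1}^n\frac{\lambda_j}{\lambda_1}P(\lambda_j)^2. \tag{1.3}$$

The distance in distribution is also bounded by a multiple of $\varepsilon_m$, rather than of its square root. Consequently $\sigma^2$ is replaced by $\rho_S^2$, where $\rho_S$ is the optimal solver factor for any compact set $S$ containing the spectrum, and $S$ need not be known. Theorem 4.4 shows that $\rho_S^2$ cannot be improved by any algorithm that sees $A$ through products, even one that knows the spectrum and shares its work between samples.

Two ingredients are borrowed. Factoring an approximation to $1/\lambda$ over conjugate roots was done in lattice field theory [11, 12] long before [5]. Taking real and imaginary parts as two samples is standard in circulant embedding [4]. What we add is a modification of the squared CG polynomial that always yields a positive variance (Lemma 3.2), and a symmetry that allows this polynomial to be computed from the very vector to which it is applied (Lemma 3.3).

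We work in exact arithmetic and take the target to be $N(0,A^{-1})$. A nonzero mean defined by a linear system requires one further CG solve, shared by all samples. The longer auxiliary proofs are in the Appendix.

## 2. Matrix splitting and error polynomials

Let $A=M-N$ with $A$ and $M$ SPD. This is equivalent to the assumption in [9] that the splitting is symmetric and that $K$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Choose a real matrix $V$ with

$$V^TMV=I,\qquad V^TAV=\Lambda=\operatorname{diag}(\lambda_j).$$

Then $K=V\Lambda V^{-1}$, $M^{-1}=VV^T$ and $A^{-1}=V\Lambda^{-1}V^T$. For complex $x$ write $\|x\|_A^2=x^*Ax$, and similarly for $M$.

A *step* is one product with $A$ and one solve with $M$, on a real vector. An iteration of the Chebyshev sampler costs one step and the generation of its noise. The only noise we need is $N(0,M^{-1})$.

We measure the error in a covariance matrix $C$ by

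$$\mathcal E(C)=\|A^{1/2}CA^{1/2}-I\|_*,$$

where $\|\cdot\|_*$ is the trace norm. This dominates the error $\|C-A^{-1}\|_2/\|A^{-1}\|_2$ monitored in [9].

**Lemma 2.1.** *If $C=V\operatorname{diag}(c_j)V^T$, then $\mathcal E(C)=\sum_j|1-\lambda_jc_j|$.*

*Proof.* The matrix $A^{1/2}V\Lambda^{-1/2}$ is orthogonal. □

By (1.2), the Chebyshev sampler started at zero therefore has error $\sum_jQ_m(\lambda_j)^2$.

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, and $\mathcal P_k^1$ those with $P(0)=1$. For compact $S\subset(0,\infty)$ put

$$e_k(S)=\min_{P\in\mathcal P^1_k}\max_S|P|,\qquad \rho_S=\lim_{k\to\infty}e_k(S)^{1/k}=\inf_{k\ge1}e_k(S)^{1/k}. \tag{2.1}$$

The limit exists and equals the infimum because $e_{k+l}\le e_ke_l$. The number $\rho_S$ is the usual asymptotic factor for polynomial solvers [6]. On $[\lambda_1,\lambda_n]$ the minimizer is $Q_k$, with $e_k=2/(\sigma^k+\sigma^{-k})$, so the factor is $\sigma$.

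**Lemma 2.2.** *Let $\lambda_1<\lambda_n$. If $S$ is a proper compact subset of $[\lambda_1,\lambda_n]$, then $\rho_S<\sigma$.*

The next lemma shows that the weights $\lambda_j/\lambda_1$ in (1.3) cost little. For large $m$ its bound is within a factor four of the worst-case Chebyshev error $4n\sigma^{2m}/(1+\sigma^{2m})^2$, whatever the value of $\kappa$.

**Lemma 2.3.** *If $\lambda_1<\lambda_n$, then $\varepsilon_m\le 4(1+\sigma)^2n\sigma^{2m}/(1-\sigma^{m+1})^2$.*

**Remark 1.** The samplers in [9, 10] use noise with covariance $M^{-1}(c_lM+d_lN)M^{-1}$, and the SSOR implementation takes square roots of $c_l$ and $d_l$. Suppose these coefficients are nonnegative. Apply the same scheme, from zero, to the scalar splitting $A=\lambda$, $M=1$, with $0<\lambda\le1$. By (1.2) its variance is $(1-P_m(\lambda)^2)/\lambda$, so $|P_m|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $P_m(\lambda)\ge1-2m^2\lambda$ there. Such a scheme needs at least $1/(2\sqrt{\lambda_1})$ iterations to make $P_m(\lambda_1)\le1/2$, however favorable the other eigenvalues are.

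## 3. Conjugate gradient methods

### 3.1. Conjugate gradient iterative solver

Draw independent $z',z''\sim N(0,M^{-1})$, and apply CG with preconditioner $M$ to $Ax=0$, starting from $x^0=z'+\mathrm iz''$. With $r^0=-Ax^0$ and $p^0=u^0=M^{-1}r^0$, the iteration is

$$
\begin{aligned}
\alpha_l&=\frac{(r^l)^*u^l}{(p^l)^*Ap^l},& x^{l+1}&=x^l+\alpha_lp^l,& r^{l+1}&=r^l-\alpha_lAp^l,\\
u^{l+1}&=M^{-1}r^{l+1},& \beta_l&=\frac{(r^{l+1})^*u^{l+1}}{(r^l)^*u^l},& p^{l+1}&=u^{l+1}+\beta_lp^l.
\end{aligned}\tag{3.1}
$$

The coefficients are real. Indeed, (3.1) is ordinary CG for $A\oplus A$ with preconditioner $M\oplus M$, and $m$ iterations cost at most $2(m+1)$ steps. We have $x^l=R_l(K)x^0$, where

$$R_0=D_0=1,\qquad R_{l+1}=R_l-\alpha_l\lambda D_l,\qquad D_{l+1}=R_{l+1}+\beta_lD_l. \tag{3.2}$$

The entries of $\xi=V^{-1}x^0$ have independent standard normal real and imaginary parts. Hence

$$\xi_j=\sqrt{2w_j}\,e^{\mathrm i\varphi_j},$$

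where the $w_j$ are exponential with mean one, the $\varphi_j$ are uniform on $[0,2\pi)$, and all are independent. Let $\nu$ be the number of distinct eigenvalues of $K$.

**Lemma 3.1.** *Almost surely the iteration reaches zero at $l=\nu$. For $1\le l\le\nu$, the polynomial $R_l$ has degree $l$, has all its zeros in $[\lambda_1,\lambda_n]$, and minimizes $\sum_jw_j\lambda_jP(\lambda_j)^2$ over $\mathcal P^1_l$. It depends on $x^0$ only through $w=(w_1,\dots,w_n)$.*

*Proof.* Almost surely every $w_j$ is positive, and $\|P(K)x^0\|_A^2=2\sum_jw_j\lambda_jP(\lambda_j)^2$. The first two statements are then the standard termination, Ritz value and minimization properties of CG [17]. The last holds because the minimizer is unique. □

If $m>\nu$ we stop at $\nu$ and put $R_m=R_\nu$. Define

$$\bar\eta_m=\sum_jw_j\frac{\lambda_j}{\lambda_1}R_m(\lambda_j)^2 .$$

Replacing $R_m$ by the fixed minimizer in (1.3) can only increase this sum. Since $\mathrm Ew_j=1$ and $\mathrm Ew_j^3=6$, Minkowski's inequality gives

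$$\mathrm E\bar\eta_m\le\varepsilon_m,\qquad (\mathrm E\bar\eta_m^3)^{1/3}\le6^{1/3}\varepsilon_m. \tag{3.3}$$

### 3.2. Conjugate gradient iterative sampler

Equation (1.2) suggests the variance polynomial $(1-R_m^2)/\lambda$, but this can be negative. One more linear factor repairs it.

**Lemma 3.2.** *Let $R\in\mathcal P_m^1$ have degree $m\ge1$ and all its zeros in $[\lambda_1,\lambda_n]$, repeated zeros being allowed. Let $\theta$ be its smallest zero, and put*

$$F(\lambda)=\left(1-\frac\lambda\theta\right)R(\lambda)^2,\qquad s(\lambda)=\frac{1-F(\lambda)}{\lambda}. \tag{3.4}$$

*Then $s$ is a polynomial of degree $2m$ with $s\ge1/(2\lambda_n)$ on the whole real line. Moreover $|F(\lambda)|\le(\lambda/\lambda_1)R(\lambda)^2$ for $\lambda\ge\lambda_1$.*

*Proof.* Since $F(0)=1$, $s$ is a polynomial of degree $2m$. For $\lambda\ne0$,

$$s(\lambda)=\frac1\theta+\left(1-R(\lambda)^2\right)\left(\frac1\lambda-\frac1\theta\right).$$

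Write $R=\prod_k(1-\lambda/\theta_k)$. If $0<\lambda\le\theta$, both brackets are nonnegative. If $\lambda<0$ or $\lambda\ge2\lambda_n$, both are nonpositive. In these cases, and by continuity at zero, $s\ge1/\theta\ge1/\lambda_n$. If $\theta\le\lambda\le2\lambda_n$, then $F\le0$, so $s\ge1/\lambda\ge1/(2\lambda_n)$. Finally, $|1-\lambda/\theta|\le\max\{1,\lambda/\theta\}\le\lambda/\lambda_1$ for $\lambda\ge\lambda_1$. □

Fix a number $\delta$ with $0\le\delta\le1/(4\lambda_n)$. The choice $\delta=0$ requires no knowledge of the spectrum, and a positive value is needed only for the total variation bound. For a convergent splitting $\lambda_n<2$, so $\delta=1/8$ is admissible.

Apply Lemma 3.2 to $R=R_m$. As $s-\delta$ is positive on the real line, its zeros form nonreal conjugate pairs. The polynomial

$$h(\lambda)=\sqrt{s(0)-\delta}\prod_{s(\zeta)=\delta,\ \operatorname{Im}\zeta>0}\left(1-\frac\lambda\zeta\right), \tag{3.5}$$

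with zeros counted by multiplicity, has the degree of $R_m$ and satisfies $|h|^2=s-\delta$ on the real line. Expand $h=\sum_l\gamma_lR_l$. With $\tilde x$ an independent copy of $x^0$, the sampler returns the real and imaginary parts of

$$y=y'+\mathrm iy''=h(K)x^0+\sqrt\delta\,\tilde x=\sum_l\gamma_lx^l+\sqrt\delta\,\tilde x. \tag{3.6}$$

No further steps are needed, so each of the two samples costs at most $m+1$ steps.

Since $h$ depends on $x^0$, the vector $y$ need not be Gaussian. The next lemma deals with this dependence. Call a complex vector an *exact pair* if its real and imaginary parts are independent draws from $N(0,A^{-1})$. Put

$$F_j=F(\lambda_j),\qquad \eta=\sum_jw_j|F_j| .$$

**Lemma 3.3.** *Let the number of iterations $m\ge1$ be fixed, or any measurable function of $w$, and suppose $\mathrm E\eta<\infty$.*

1. *The vectors $y'$ and $y''$ have zero mean, are uncorrelated, and have a common covariance $C$ with $\mathcal E(C)\le\mathrm E\eta$.*
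2. *On the same probability space there is an exact pair $y_\star$ with*
$$\|y-y_\star\|_A^2\le2\sum_jw_j\min\left\{|F_j|,\tfrac43F_j^2\right\}. \tag{3.7}$$
3. *If $\delta>0$, the total variation distance between the laws of $y$ and $y_\star$ is at most $\mathrm E\|y-y_\star\|_A/\sqrt{2\pi\delta\lambda_1}$.*

*Proof.* By Lemma 3.1, $h$ is a function of $w$. Put $\xi_j^\circ=\xi_jh(\lambda_j)/|h(\lambda_j)|$. Given $w$, this shifts each of the independent uniform phases by a constant. Hence $\xi^\circ$ has the same law as $\xi$, and $|\xi_j^\circ|^2=2w_j$. With $\tilde\xi=V^{-1}\tilde x$, the entries of $\hat y=V^{-1}y$ are

$$\hat y_j=\sqrt{s(\lambda_j)-\delta}\ \xi_j^\circ+\sqrt\delta\,\tilde\xi_j .$$

Averaging over the phases first gives

$$\mathrm E\hat y=0,\qquad \mathrm E\hat y\hat y^T=0,\qquad \mathrm E\hat y\hat y^*=2\operatorname{diag}(c_j),$$

where $c_j=\mathrm E[w_j(s(\lambda_j)-\delta)]+\delta=\mathrm E[w_js(\lambda_j)]$. So $y'$ and $y''$ are uncorrelated, each with covariance $V\operatorname{diag}(c_j)V^T$. Since $1-\lambda_jc_j=\mathrm E[w_jF_j]$, part 1 follows from Lemma 2.1.

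Define $y_\star$ by

$$(V^{-1}y_\star)_j=\sqrt{1/\lambda_j-\delta}\ \xi_j^\circ+\sqrt\delta\,\tilde\xi_j .$$

This is an exact pair, because $\xi^\circ$ and $\tilde\xi$ are independent and each has the law of $\xi$. With $a_j=1-\delta\lambda_j\ge3/4$,

$$\|y-y_\star\|_A^2=2\sum_jw_j\left(\sqrt{a_j-F_j}-\sqrt{a_j}\right)^2 .$$

The squared bracket is at most $\min\{|F_j|,F_j^2/a_j\}$, which proves part 2.

Given $x^0$, both $y$ and $y_\star$ are Gaussian in $\mathbb R^{2n}$ with covariance $\delta(M^{-1}\oplus M^{-1})$, and their means differ by $y-y_\star$. Their conditional laws are therefore within $\|y-y_\star\|_M/\sqrt{2\pi\delta}$ in total variation. Use $\|\cdot\|_M\le\|\cdot\|_A/\sqrt{\lambda_1}$ and average over $x^0$. □

### 3.3. Convergence in variance and in distribution

To use the quadratic term in (3.7), we must show that the CG polynomial is unlikely to be large at an eigenvalue whose weight $w_j$ happens to be small. Define

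$$\ell_m=\max_{P}\max_j\frac{\lambda_jP(\lambda_j)^2}{\sum_k\lambda_kP(\lambda_k)^2},\qquad \Gamma_m=\max_P\frac{\sum_j\lambda_jP(\lambda_j)^2}{\sum_jw_j\lambda_jP(\lambda_j)^2},$$

where $P$ ranges over members of $\mathcal P_m$ that do not vanish on the whole spectrum. The number $\ell_m$ is deterministic and at most one. For the spectra considered in section 4 it is $n^{-1+o(1)}$.

**Lemma 3.4.** *For $t>0$, $\Pr(\Gamma_m>t)\le4(m+1)/t$.*

We can now prove the main result.

**Theorem 3.5.** *Let $A=M-N$ with $A$ and $M$ SPD, let $m\ge1$, and let $0\le\delta\le1/(4\lambda_n)$. The samples $y',y''$ in (3.6) cost at most $m+1$ steps each, and satisfy the following with $\varepsilon_m$ as in (1.3).*

1. *They have zero mean, are uncorrelated, and have a common covariance $C_m$ with*
$$\|A^{1/2}C_mA^{1/2}-I\|_*\le\varepsilon_m .$$
2. *There is an exact pair $y_\star$ such that*
$$\mathrm E\|y-y_\star\|_A\le15\sqrt{(m+1)\ell_m}\ \varepsilon_m\le15\sqrt{m+1}\ \varepsilon_m .$$
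3. *If $\delta>0$, the total variation distance from the law of $(y',y'')$ to that of two independent draws from $N(0,A^{-1})$ is at most*
$$6\sqrt{\frac{(m+1)\ell_m}{\delta\lambda_1}}\ \varepsilon_m .$$

*In particular, $y'$ and $y''$ are exact and independent when $m\ge\nu$.*

*Proof.* Lemma 3.2 gives $\eta\le\bar\eta_m$, so part 1 follows from (3.3) and Lemma 3.3.

Lemma 3.2 and the definitions of $\ell_m$ and $\Gamma_m$ also give

$$\max_j|F_j|\le\ell_m\sum_j\frac{\lambda_j}{\lambda_1}R_m(\lambda_j)^2\le\ell_m\Gamma_m\bar\eta_m .$$

Hence, by (3.7),

$$\|y-y_\star\|_A^2\le\tfrac83\,\eta\max_j|F_j|\le\tfrac83\,\ell_m\Gamma_m\bar\eta_m^2 .$$

Integrating the tail bound of Lemma 3.4 gives $\mathrm E\Gamma_m^{3/4}\le4\,(4(m+1))^{3/4}$. By Hölder's inequality and (3.3),

$$\mathrm E\left[\Gamma_m^{1/2}\bar\eta_m\right]\le(\mathrm E\Gamma_m^{3/4})^{2/3}(\mathrm E\bar\eta_m^3)^{1/3}\le2\cdot96^{1/3}\sqrt{m+1}\ \varepsilon_m .$$

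Part 2 follows since $2\cdot96^{1/3}\sqrt{8/3}<15$. Part 3 follows from Lemma 3.3, since $15/\sqrt{2\pi}<6$. Finally, $\varepsilon_m=0$ for $m\ge\nu$. □

For a method that terminates, a reduction factor has to be defined over a class of problems of unbounded dimension.

**Corollary 3.6.** *For every compact $S\subset(0,\infty)$,*

$$\limsup_{m\to\infty}\left(\sup\frac{\mathcal E(C_m)}n\right)^{1/m}\le\rho_S^2,$$

*where the supremum is over all $n$ and all splittings for which $K$ has its spectrum in $S$. For the Chebyshev sampler tuned to $[\min S,\max S]$ and started at zero, the corresponding limit is $\sigma^2$, with $\sigma$ computed for that interval. We have $\rho_S^2<\sigma^2$ unless $S$ is the whole interval.*

*Proof.* By (1.3),

$$\varepsilon_m\le n\kappa\,e_m(S)^2, \tag{3.8}$$

and $\kappa\le\max S/\min S$. For the Chebyshev sampler the supremum is $\max_SQ_m^2=4/(\sigma^m+\sigma^{-m})^2$. Now use (2.1) and Lemma 2.2. □

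### 3.4. Conjugate gradient sampler with a stopping rule

Lemma 3.3 allows the number of iterations to depend on $w$. This turns the solver's error into a certificate for the sampler. Let $\theta^{(l)}$ be the smallest zero of $R_l$, and put

$$\mu_l=\tfrac12\left(\|x^l\|_M^2+\|x^l\|_A^2/\theta^{(l)}\right).$$

This costs no extra steps. We have $Ax^l=-r^l$, and $Mx^l$ can be updated from $Mx^0$ using $Mp^{l+1}=r^{l+1}+\beta_lMp^l$.

**Theorem 3.7.** *Stop at the first $l\ge1$ with $\mu_l\le\mathrm{tol}$, where $\mathrm{tol}>0$. Then the common covariance $C$ of the samples satisfies $\mathcal E(C)\le\mathrm{tol}$, and there is an exact pair with*

$$\|y-y_\star\|_A^2\le2\,\mathrm{tol}\ \text{ almost surely},\qquad \mathrm E\|y-y_\star\|_A\le3\sqrt n\ \mathrm{tol}.$$

*The probability that more than $m\ge1$ iterations are used is at most $2\varepsilon_m/\mathrm{tol}$.*

*Proof.* We have $\mu_l=\sum_jw_j(1+\lambda_j/\theta^{(l)})R_l(\lambda_j)^2$. Thus the stopping time is a function of $w$ and is at most $\nu$, and on stopping $\eta\le\mu_l\le\mathrm{tol}$. Lemma 3.3 gives the first two bounds.

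By (3.7), also $\|y-y_\star\|_A^2\le\frac83\eta^2/\min_jw_j$. The minimum is exponential with rate $n$, so $\mathrm E(\min_jw_j)^{-1/2}=\sqrt{\pi n}$. The third bound follows since $\sqrt{8\pi/3}<3$. The last claim follows from $\mu_m\le2\bar\eta_m$, (3.3) and Markov's inequality. □

For scale, $\mathrm E\|y_\star\|_A^2=2n$. The complete method is Algorithm 1.

---

**Algorithm 1:** Conjugate gradient accelerated sampler from $N(0,A^{-1})$

**input:** SPD matrices $A$ and $M$; an iteration count $m$ or a tolerance; optionally $\delta$ (default $0$)

**output:** two samples $y',y''$

1. Draw $x^0=z'+\mathrm iz''$, with $z',z''$ independent from $N(0,M^{-1})$.
2. Run (3.1) and (3.2), storing the iterates, until $x^l=0$ or the chosen criterion ($l=m$, or $l\ge1$ and $\mu_l\le\mathrm{tol}$) is met.
3. From the last polynomial $R_l$, form $s$ by (3.4) and $h$ by (3.5).
4. Expand $h$ in $R_0,\dots,R_l$, and return the real and imaginary parts of (3.6).

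---

For the SSOR splitting with parameter $\omega$, let $M_\omega$ be the triangular SOR matrix. Then $\sqrt{2/\omega-1}\,M_\omega^{-T}\operatorname{diag}(A)^{1/2}g$, with $g\sim N(0,I)$, has law $N(0,M^{-1})$. So each draw in line 1 takes one triangular solve.

### 3.5. Sampler with fixed coefficients

Algorithm 1 produces samples in pairs, uses Gaussian noise, and stores its iterates. A short pilot run removes all three restrictions.

Run $k$ iterations of (3.1), choose an integer $t\ge1$, and construct $F$, $s$ and $h$ from $R=R_k^t$ with $\delta=0$. Write $h=\sum_{l=0}^da_l(1-\lambda)^{d-l}$, where $d\le kt$. Let $z=z'+\mathrm iz''$, where $z',z''$ are fresh independent vectors of any distribution with mean zero and covariance $M^{-1}$. Iterate

$$y^0=\operatorname{Re}(a_0z),\qquad y^l=M^{-1}Ny^{l-1}+\operatorname{Re}(a_lz),\quad l=1,\dots,d. \tag{3.9}$$

This is the stationary iteration of the splitting, driven by noise that is correlated in time. It costs at most $kt$ steps, and one pilot run serves any number of samples.

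**Theorem 3.8.** *Let $0<p<1$ and $\chi=16(k+1)\varepsilon_k/p^2$. With probability at least $1-p$ over the pilot run, the conditional covariance $C$ of $y^d$ satisfies*

$$\mathcal E(C)\le\chi(\ell_k\chi)^{t-1}.$$

*On the same event, if the noise is Gaussian, the conditional law of $y^d$ is within $\frac32\sqrt n\,(\ell_k\chi)^t$ of $N(0,A^{-1})$ in total variation.*

*Proof.* Write $h=h_1+\mathrm ih_2$ with real polynomials $h_1,h_2$. Then $y^d=h_1(K)z'-h_2(K)z''$, so $C=V\operatorname{diag}(s(\lambda_j))V^T$ and $\mathcal E(C)=\sum_j|F_j|$.

By Lemma 3.4 and (3.3), with probability at least $1-p$ both $\Gamma_k\le8(k+1)/p$ and $\bar\eta_k\le2\varepsilon_k/p$. The numbers $f_j=(\lambda_j/\lambda_1)R_k(\lambda_j)^2$ then satisfy $\sum_jf_j\le\chi$ and $f_j\le\ell_k\chi$. Lemma 3.2 gives $|F_j|\le f_j^t$, which proves the first bound.

For the second, the total variation distance between $N(0,C)$ and $N(0,A^{-1})$ is at most $\frac32\|A^{1/2}CA^{1/2}-I\|_F$ [3, Theorem 1.1], and this Frobenius norm is $(\sum_jF_j^2)^{1/2}$. □

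## 4. Optimality among adaptive methods

The optimality asserted in [9] is among polynomial accelerations. Here we compare with all algorithms that see $A$ only through products.

Take $M=I$ and $A=U^T\Lambda U$, with $\Lambda$ known and the orthogonal matrix $U$ unknown. An *adaptive algorithm* makes at most $q$ products $v\mapsto Av$ with real vectors, and returns $b$ samples as the columns of $Y\in\mathbb R^{n\times b}$. Each query, and the output, may be any measurable function of a random seed and the earlier replies. Its *error* is the total variation distance from the law of $Y$ to that of $b$ independent draws from $N(0,A^{-1})$.

Let the spectrum lie in a compact set $S\subset(0,\infty)$ with $\rho_S>0$. Let $L_k\in[1,\infty]$ be the least constant such that

$$\max_SP^2\le\frac{L_k}n\sum_jP(\lambda_j)^2\qquad\text{for all }P\in\mathcal P_k. \tag{4.1}$$

Then $\ell_k\le\kappa L_k/n$.

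### 4.1. A lower bound for several samples

The reduction of adaptive algorithms to block Krylov methods is due to Chewi et al. [1]. We use its deferred-rotation form and a quadratic test, as in [14, 20]; see also [5]. The additional point needed here is the degree of a determinant, which prevents work from being shared between samples.

**Lemma 4.1.** *Let $U$ be Haar distributed and $n>2q+b$. An adaptive algorithm can be realized jointly with an $n\times(q+b)$ standard Gaussian matrix $Z$, with rows $Z_j$, so that row $j$ of $UY$ is $Z_jH(\lambda_j)$. Here $H$ is a random $(q+b)\times b$ real matrix polynomial of degree at most $q$, and*

$$\deg\det\left(I_b-\lambda H(\lambda)^TH(\lambda)\right)\le2q+b .$$

**Lemma 4.2.** *Let $Z$ be an $n\times r$ standard Gaussian matrix with $r\le q+b$, and let $0<\tau\le1$. Let $H$ be an $r\times b$ real matrix polynomial of degree at most $q$, depending on $Z$ and other randomness in any way, with*

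$$\max_{\lambda\in S}\|I_b-\lambda H(\lambda)^TH(\lambda)\|_F\ge\tau$$

*almost surely. Then the matrix with rows $Z_jH(\lambda_j)$ is at total variation distance at least*

$$1-\frac{144(q+b)^3L_{2q+1}}{n\tau^2}$$

*from a matrix with independent $N(0,\Lambda^{-1})$ columns.*

**Theorem 4.3.** *For every adaptive algorithm there is a $U$ for which its error is at least*

$$1-\frac{144(q+b)^3L_{2q+1}}{n\,\rho_S^{\,4q/b+2}} .$$

*Proof.* The bound is vacuous unless $n>2q+b$. Take $H$ from Lemma 4.1 and put $\Phi=I_b-\lambda H^TH$. Then $\det\Phi\in\mathcal P^1_{2q+b}$, so by (2.1),

$$\max_S\|\Phi\|_F^b\ge\max_S|\det\Phi|\ge\rho_S^{2q+b}.$$

Lemma 4.2 applies to $UY$ with $\tau=\rho_S^{2q/b+1}$. By convexity of total variation, the error averaged over $U$ obeys the stated bound. Hence so does the error for some $U$. □

### 4.2. The number of products per sample

Say that a sequence of spectra *fills* $S$ if they lie in $S$ and $L_{\lceil c\log n\rceil}=n^{o(1)}$ for every fixed $c>0$, as $n\to\infty$.

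For example, let $S$ be a finite union of nondegenerate intervals. Suppose that each subinterval of length at least $n^{-1/2}$ contains a fraction of the eigenvalues that is at least a fixed multiple of its length. By Markov's inequality for polynomials, any $P\in\mathcal P_k$ satisfies $|P|\ge\frac12\max_S|P|$ on a subinterval whose length is of order $k^{-2}$. So $L_k=O(k^2)$ for $k=O(\log n)$, and these spectra fill $S$.

**Theorem 4.4.** *Let the spectra fill $S$, fix $b\ge1$ and $0<\gamma<1$, and put*

$$m_\star=\frac{\log n}{4\log(1/\rho_S)} .$$

*As $n\to\infty$ the following hold.*

1. *Algorithm 1, with $m=\lceil(1+\gamma)m_\star\rceil$ and any fixed $0<\delta\le1/(4\max S)$, returns two samples with error tending to zero, uniformly in $U$.*
2. *Iteration (3.9) returns $b$ samples with error tending to zero, uniformly in $U$, using at most $(1+\gamma)bm_\star$ products including the pilot run.*
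3. *Any adaptive algorithm using at most $(1-\gamma)bm_\star$ products has worst-case error over $U$ tending to one.*
4. *Let $S$ be an interval. Any sampler that returns $P(A)z$, where $z\sim N(0,I)$ and $P$ is a real polynomial of degree at most $2(1-\gamma)m_\star$, has error tending to one. The polynomial may depend on $A$ and $z$, as it does in the Lanczos sampler.*

*Proof.* The numbers $\kappa$ and $1/\lambda_1$ are bounded, and $\rho_S^{2m_\star}=n^{-1/2}$. For $k$ of order $\log n$, (2.1), (3.8) and (4.1) give

$$\ell_k\le n^{-1+o(1)},\qquad \varepsilon_k\le n^{1+o(1)}\rho_S^{2k}.$$

Theorem 3.5 therefore bounds the error in part 1 by $n^{-\gamma/2+o(1)}$.

For part 2 use Gaussian noise, $t=\lceil8/\gamma\rceil$ and $k=\lceil(1+\gamma/3)m_\star/t\rceil$. The cost is at most

$$2(k+1)+bkt\le(1+2\gamma/3)bm_\star+O(1).$$

Take $p=1/\log n$ in Theorem 3.8, so that $\ell_k\chi\le n^{o(1)}\rho_S^{2k}$. The samples are independent given the pilot run. Hence the error is at most

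$$p+\tfrac32b\sqrt n\,(\ell_k\chi)^t\le p+n^{-\gamma/6+o(1)}.$$

In part 3, Theorem 4.3 gives an error of at least $1-n^{-\gamma+o(1)}$.

For part 4 let $S=[a,c]$ and $q=\lfloor2(1-\gamma)m_\star\rfloor$. If $\max_S|1-\lambda P^2|<1$, then $P$ has one sign on $S$, which we may take to be positive. Then $|1-\sqrt\lambda P|\le|1-\lambda P^2|$ on $S$. So $xP(x^2)$ approximates $\operatorname{sgn}x$ on $\pm[\sqrt a,\sqrt c]$ with error at most $\max_S|1-\lambda P^2|$.

Eremenko and Yuditskii [7] proved that the least uniform error in approximating $\operatorname{sgn}x$ on $[-1,-\alpha]\cup[\alpha,1]$ by polynomials of degree $2q+1$ is asymptotic to a positive constant times $q^{-1/2}\left(\frac{1-\alpha}{1+\alpha}\right)^q$. With $\alpha=\sqrt{a/c}$ this ratio is $\rho_S$. Hence Lemma 4.2 applies with $r=b=1$, $Z=Uz$, $H=P$ and $\tau$ of order $q^{-1/2}\rho_S^q$. As $n\tau^2\ge n^{\gamma-o(1)}$, the error tends to one. □

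For an interval and $b=1$, $m_\star$ is Dogariu's threshold [5], and his result already gives part 3 for a suitably chosen spectrum. Theorem 4.4 treats general sets, every spectrum that fills them, and any fixed number of samples.

## 5. Examples with gaps and with decaying spectra

The figures below are evaluations of the bounds, not the results of simulation.

### 5.1. Two bands

Let $S=[a,4a]\cup[1-3a,1]$ with $0<a<1/7$, and suppose $\lambda_1=a$ and $\lambda_n=1$. The map $\lambda\mapsto\lambda(1+a-\lambda)$ fixes zero and sends $S$ into $[a,4a]$, an interval with Chebyshev factor $1/3$. Composition gives $e_{2k}(S)\le2\cdot3^{-k}$, and so

$$\varepsilon_m\le4na^{-1}3^{-m}\qquad\text{for even }m .$$

The reduction factor is at most $1/3$ for every $a$, while $\sigma^2\to1$ as $a\to0$. With $n=10^6$ and $a=10^{-6}$, Algorithm 1 has $\mathcal E(C_m)\le10^{-8}$ at $m=44$. The Chebyshev sampler has error at least $Q_m(a)^2\ge\sigma^{2m}$, and needs more than $4600$ iterations.

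### 5.2. A linear inverse problem

Let $M$ be a prior precision and $A$ the posterior precision. Suppose that $1\le\lambda_{n+1-j}\le1+cj^{-p}$ for all $j$, with $c,p>0$. For $m<n$, take $P=\prod_{j\le m}(1-\lambda/\lambda_{n+1-j})$ in (1.3). It vanishes at the $m$ largest eigenvalues, and at the others its $j$th factor lies in $[0,cj^{-p}]$. Therefore

$$\varepsilon_m\le n(1+c)\frac{c^{2m}}{(m!)^{2p}} .$$

Convergence is superlinear, and the only random input is one draw from the prior per sample.

## 6. Discussion

The squaring of the solver's error found by Fox and Parker does not require a polynomial fixed in advance. For a complex Gaussian vector, CG sees only the moduli of the spectral components. The phases remain uniform and absorb the argument of the spectral factor $h$. We are then free to approximate $1/\lambda$ by $|h|^2$, of degree $2m$, where a real Krylov sampler must approximate $\lambda^{-1/2}$ with degree $m$. For spectra that fill a set, the result is optimal in a sense parallel to the optimality of Krylov solvers [13].

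The results have limits. Unlike the Chebyshev sampler, ours draws each sample afresh and does not update a given state while preserving the target. The lower bounds concern a fixed budget of products, and do not cover methods that read the entries of $A$. Finally, we have not analyzed rounding errors. Forming $h$ is a scalar calculation whose size depends only on $m$, but its stable implementation, and a better conditioned basis for (3.9), need separate study. Root ordering is known to matter in the related lattice algorithms [8].

## 7. Appendix

**Proof of Lemma 2.2.** Let $J=[\lambda_1,\lambda_n]$. The set $J\setminus S$ contains an open interval. For large $k$ it therefore contains one of the $k+1$ points at which $|Q_k|$ attains its maximum on $J$. Choose $f\in\mathcal P_{k-1}$ with $\lambda f(\lambda)=Q_k(\lambda)$ at the other $k$ points.

Near those $k$ points $\lambda f$ has the sign of $Q_k$, and on the rest of $S$ the value $|Q_k|$ is bounded away from $e_k(J)$. So for small $u>0$ the polynomial $P=Q_k-u\lambda f\in\mathcal P_k^1$ satisfies $\max_S|P|\le e$, for some $0<e<e_k(J)$.

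Write $1/e=(v+v^{-1})/2$ with $0<v<\sigma^k$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Then $T_l(P/e)/T_l(1/e)$ belongs to $\mathcal P^1_{kl}$ and is bounded by $2v^l$ on $S$. Letting $l\to\infty$ gives $\rho_S^k\le v<\sigma^k$. □

**Proof of Lemma 2.3.** Put $x=(\lambda_n+\lambda_1-2\lambda)/(\lambda_n-\lambda_1)$, so that $\lambda=0$ corresponds to $x=(\sigma+\sigma^{-1})/2$. On $[\lambda_1,\lambda_n]$ write $x=\cos\phi$. Then $\lambda/\lambda_1=|e^{\mathrm i\phi}-\sigma|^2/(1-\sigma)^2$. On this interval the polynomial

$$f(\lambda)=\sum_{k=0}^m\sigma^kT_{m-k}(x)=\operatorname{Re}\frac{e^{\mathrm i(m+1)\phi}-\sigma^{m+1}}{e^{\mathrm i\phi}-\sigma}$$

satisfies $\sqrt{\lambda/\lambda_1}\,|f|\le(1+\sigma^{m+1})/(1-\sigma)$. Also

$$f(0)\ge\frac12\sum_{k=0}^m\sigma^{2k-m}=\frac{1-\sigma^{2m+2}}{2\sigma^m(1-\sigma^2)} .$$

Take $P=f/f(0)$ in (1.3). □

**Proof of Lemma 3.4.** The vectors $(\sqrt{\lambda_j}P(\lambda_j))_j$, for $P\in\mathcal P_m$, form a subspace of dimension at most $m+1$. Let $v_j^T$ be the rows of a matrix whose columns are an orthonormal basis of it. Then $\sum_jv_jv_j^T=I$ and $\sum_j\|v_j\|^2\le m+1$, and $1/\Gamma_m$ is the least eigenvalue of $\sum_jw_jv_jv_j^T$.

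Put $X=\sum_{j:\,w_j<2/t}\|v_j\|^2$. Then

$$\sum_jw_jv_jv_j^T\succeq\frac2t\Big(I-\sum_{j:\,w_j<2/t}v_jv_j^T\Big)\succeq\frac2t(1-X)I .$$

So $\Gamma_m>t$ implies $X>1/2$. Since $\Pr(w_j<2/t)\le2/t$, we have $\mathrm EX\le2(m+1)/t$, and Markov's inequality completes the proof. □

**Proof of Lemma 4.1.** Fix the seed, and pad the algorithm so that it makes exactly $q$ queries $v_1,\dots,v_q$. We generate $U$ as it is needed. At each stage $U$ has been defined as an isometry from a subspace $\mathcal V$ onto a subspace $\mathcal W$, both initially zero.

- To evaluate $Uv$ for $v\notin\mathcal V$, take the unit vector along the component of $v$ orthogonal to $\mathcal V$. Map it to the normalized projection onto $\mathcal W^\perp$ of an unused column of $Z$.
- To evaluate $U^Tu$ for $u\notin\mathcal W$, do the same with the two subspaces exchanged, using a Gaussian vector independent of $Z$. This enlarges $\mathcal W$ only by $u$.

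Answer query $k$ by evaluating $Uv_k$, using column $z_k$ of $Z$ if needed, and then $U^T(\Lambda Uv_k)$. Evaluate $U$ on the columns of $Y$ using the last $b$ columns of $Z$. Finally, extend $U$ uniformly to an orthogonal matrix.

A uniform extension of a partial isometry can be generated by choosing the image, or preimage, of one further unit vector uniformly and then extending uniformly. By backward induction over the evaluations, $U$ is Haar distributed. By construction, $Y$ is the algorithm's output on $U^T\Lambda U$.

Before query $k$, the space $\mathcal W$ lies in the span of the vectors $z_l$ and $\Lambda Uv_l$ with $l<k$. Hence $X=[Uv_1,\dots,Uv_q]$ satisfies

$$X=\Lambda XB_1+ZC_1,\qquad UY=\Lambda XB_2+ZC_2,$$

for some matrices $B_1,B_2,C_1,C_2$, where $B_1$ is $q\times q$ and strictly upper triangular. Solving row by row shows that row $j$ of $UY$ is $Z_jH(\lambda_j)$, with

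$$H(\lambda)=C_2+\lambda C_1(I-\lambda B_1)^{-1}B_2 .$$

Since $\det(I-\lambda B_1)=1$, the minor of $H$ with rows $\mathcal I$ and columns $\mathcal J$ is

$$\det H_{\mathcal I\mathcal J}=\det\begin{pmatrix}I-\lambda B_1&(B_2)_{\cdot\,\mathcal J}\\-\lambda(C_1)_{\mathcal I\,\cdot}&(C_2)_{\mathcal I\mathcal J}\end{pmatrix}.$$

The variable $\lambda$ occurs only in the first $q$ columns, and linearly there. So every minor of $H$, and in particular every entry, has degree at most $q$. Expansion in principal minors and the Cauchy–Binet formula give

$$\det(I_b-\lambda H^TH)=\sum_{k=0}^b(-\lambda)^k\sum_{|\mathcal I|=|\mathcal J|=k}(\det H_{\mathcal I\mathcal J})^2,$$

which has degree at most $2q+b$. □

**Proof of Lemma 4.2.** Put $d=2q+1$ and $L=L_d$, which we may assume finite. For sequences of matrices indexed by $j=1,\dots,n$, use the inner product $\langle X,X'\rangle=n^{-1}\sum_j\operatorname{tr}(X_j^TX_j')$ and its norm. Identify a matrix polynomial with its values at the $\lambda_j$, and let $\Pi_k$ be the orthogonal projection onto matrix polynomials of degree at most $k$. For an $n\times b$ matrix with rows $\hat Y_j$, define the statistic

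$$\Psi=\left\|\Pi_d\left(\lambda_j\hat Y_j^T\hat Y_j-I_b\right)_j\right\| .$$

The matrices $W_j=Z_j^TZ_j-I_r$ are independent, identically distributed and centered, with $\mathrm E\|W_j\|_F^2=r(r+1)$. On each entry, $\Pi_k$ has rank at most $k+1$. Hence $\Xi=\|\Pi_{2d}W\|$ satisfies

$$\mathrm E\,\Xi^2\le\frac{(2d+1)r(r+1)}n\le\frac{8(q+b)^3}n. \tag{7.1}$$

Under the target law the rows $\sqrt{\lambda_j}\hat Y_j$ are independent and standard normal, so in the same way

$$\mathrm E\Psi^2\le\frac{(d+1)b(b+1)}n\le\frac{4(q+b)^3}n. \tag{7.2}$$

Now let $\hat Y_j=Z_jH(\lambda_j)$ and $\Phi=I_b-\lambda H^TH$, which has degree at most $d$. Applying (4.1) to each entry gives

$$\tau\le\max_S\|\Phi\|_F\le\sqrt L\,\|\Phi\|. \tag{7.3}$$

The sequence $(\lambda_j\hat Y_j^T\hat Y_j-I_b)_j$ equals $-\Phi+\lambda H^TWH$. Take its inner product with $-\Phi$. Since $\lambda H\Phi H^T$ has degree at most $2d$, the Cauchy–Schwarz inequality gives

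$$\Psi\|\Phi\|\ge\|\Phi\|^2-\langle\lambda H\Phi H^T,W\rangle\ge\|\Phi\|^2-\Xi\,\|\lambda H\Phi H^T\| .$$

At each eigenvalue, $\lambda\|H\|_2^2=\|I_b-\Phi\|_2\le1+\sqrt L\|\Phi\|$. Thus $\|\lambda H\Phi H^T\|\le(1+\sqrt L\|\Phi\|)\|\Phi\|$, and

$$\Psi\ge\|\Phi\|-\Xi\left(1+\sqrt L\,\|\Phi\|\right).$$

This holds for each realization, whatever the dependence of $H$ on $Z$. By (7.3) and $\tau\le1$, the inequality $\Xi\le\tau/(4\sqrt L)$ implies $\Psi\ge\tau/(2\sqrt L)$.

By (7.1) and Markov's inequality, the event $\Psi\ge\tau/(2\sqrt L)$ therefore has probability at least $1-128(q+b)^3L/(n\tau^2)$. By (7.2), its probability under the target law is at most $16(q+b)^3L/(n\tau^2)$. Subtracting proves the lemma. □
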